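# A SHORT CONVERGENCE PROOF FOR TUY'S CONICAL ALGORITHM FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note concerns the problem:

(P) *Let $D\subset R^n$ be closed and convex, and let $f:R^n\to R$ be concave and nonnegative on $D$. Find a zero of $f$ in $D$.*

The main example is the complementarity problem $x\ge 0$, $w(x)\ge 0$, $\langle x,w(x)\rangle=0$ with $w$ concave. It corresponds to $D=\{x\ge 0: w(x)\ge 0\}$ and $f(x)=\sum_i\min\{x_i,w_i(x)\}$.

In [8] Tuy gave a cone splitting algorithm for (P). His main theorem says that, when started from an interior point of $D$, it solves every solvable instance, in finitely many steps or in the limit, even if $D$ is unbounded. His proof sorts the cones into two categories, extracts nested sequences shrinking to a halfline, and argues separately according to whether this halfline stays in $D$ or leaves it. The second case uses the continuity of the gauge of $D$ and a limiting supporting hyperplane.

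We prove this theorem and its companion (Theorems 1 and 2 of [8]) for the same algorithm and under the same hypotheses, without any of these devices. The new step is the midpoint inequality (5), which shows directly that the boundary points attached to the selected cones stay bounded. The whole sequence can then be treated at once. In particular we obtain the assertion about *every* cluster point, which the proof in [8] spells out only for limits along nested sequences.

The other ingredients are known, and are proved here in full. Proposition 1 rests on formula (5) of [8], and the second half of the proof of Proposition 3 shortens Tuy's limit argument. The shrinking of simplices under bisection (Proposition 2) goes back to Horst [1], Kearfott [4] and Thoai and Tuy [7]; the counting argument used for it also appears in [5, section 7].

Related conical methods are treated in [9] and [2]. The simplified and alternative convergence proofs in [3; 6] concern other subdivision rules and polyhedral feasible sets. We know of no earlier simplification of the proof in [8], which is the only one we have compared with ours line by line.

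## 2. THE ALGORITHM

In sections 2–6 we assume, as in [8], that $0\in\operatorname{int}D$. Fix an $n$-simplex $T$ with barycentre $0$. Every cone below has the form $M=\{\lambda u:\lambda\ge0,\ u\in S\}$, where the *base* $S=[v^1,\dots,v^n]$ is an $(n-1)$-simplex in a facet of $T$.

Each cone is *fathomed* when it is created. This operation may mark the cone for deletion, and may produce a point $z(M)\in D$. A cone containing a solution is never marked, as we check in section 5.

**Initialization.** Let $\mathcal M_0$ consist of the $n+1$ cones over the facets of $T$, and fathom them. Let $x^0$ minimize $f$ over the points of $D$ on the edges of these cones.

**Step $k=0,1,\dots$**

1) If $f(x^k)=0$, stop with the solution $x^k$.

2) Let $\mathcal R_k$ be the set of unmarked cones of $\mathcal M_k$. If it is empty, stop: there is no solution.

3) *Select* $M_k\in\mathcal R_k$, *split* it in two, and fathom both halves. To obtain $\mathcal M_{k+1}$, replace $M_k$ in $\mathcal R_k$ by its halves.

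4) Let $x^{k+1}$ minimize $f$ among $x^k$ and the points of $D$ just produced.

The point $x^0$ exists because a concave function bounded below on a halfline is nondecreasing along it. Since $f(x^0)\le f(0)$, the algorithm stops at once if $f(0)=0$. For $n=1$ it also stops at step 0: then $x^0$ minimizes $f$ over $D$, and if $f(x^0)>0$ the tests of section 5 mark both cones. So we assume
$$f(0)>0,\qquad n\ge2 .$$

We shall use freely that a finite concave function is continuous, and that it is positive on the convex hull of any set on which it is positive.

## 3. THE SELECTION RULE

For a cone $M$ with base $[v^1,\dots,v^n]$ put
$$\theta_j=\sup\{\theta\ge 0: f(\theta v^j)>0\}\in(0,+\infty],\qquad \rho(M)=\min_j\theta_j .$$
The algorithm selects as $M_k$ a cone of $\mathcal R_k$ with the least value of $\rho$.

By concavity and continuity, $\{\theta\ge0:f(\theta v^j)>0\}=[0,\theta_j)$. Hence, for $0<\theta<\infty$,
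$$\rho(M)\le\theta\iff f(\theta v^j)\le0\ \text{ for some } j. \tag{1}$$

PROPOSITION 1. *Let $\theta>0$, and suppose that $\theta T$ contains a solution. Then at every step with $f(x^k)>0$ we have $\mathcal R_k\ne\emptyset$ and $\rho(M_k)\le\theta$.*

*Proof.* The initial cones cover $D$, and a cone containing a solution is never marked. So the given solution lies in some $M\in\mathcal R_k$, hence in $M\cap\theta T=[0,\theta v^1,\dots,\theta v^n]$. Thus $f$ cannot be positive at all vertices of this simplex, and (1) gives $\rho(M_k)\le\rho(M)\le\theta$. □

## 4. THE SPLITTING RULE

To split a cone, take a longest side $[a,b]$ of its base. The bases of the two halves are obtained by replacing $a$, respectively $b$, by $(a+b)/2$. Let $S_k$ be the base of $M_k$ and $\delta_k$ its diameter.

PROPOSITION 2. *If the algorithm does not stop, then $\delta_k\to0$.*

*Proof.* A side created by a bisection joins $(a+b)/2$ to an old vertex $c$, and
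$$\Big\|c-\frac{a+b}2\Big\|^2=\tfrac12\|c-a\|^2+\tfrac12\|c-b\|^2-\tfrac14\|a-b\|^2\le\tfrac34\|a-b\|^2 .$$
Start from a base of diameter $d$, and call a side of it or of a descendant *long* if its length exceeds $\frac{\sqrt3}2d$. Bisection creates no long side, and removes one if there is any. So none is left after $m=\binom n2$ generations. Consequently a base obtained from a facet of $T$ by $g$ bisections has diameter at most
$$(\sqrt3/2)^{\lfloor g/m\rfloor}\operatorname{diam}T. \tag{2}$$
Each generation is finite and no cone is selected twice, so the generation of $M_k$ tends to infinity. □

## 5. THE FATHOMING RULE

A new cone $M$ with base $[v^1,\dots,v^n]$ is tested as follows.

(a) If all $\theta_j=+\infty$, mark $M$.

Otherwise $f$ becomes negative along some edge of $M$, so this edge leaves $D$. Choose *any* point $z=z(M)\in M\cap\partial D$ and *any* hyperplane $H$ supporting $D$ at $z$. Since $0\in\operatorname{int}D$, we can write $H=\{x:\langle t,x\rangle=1\}$, with
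$$\langle t,z\rangle=1,\qquad \langle t,x\rangle\le1\quad(x\in D). \tag{3}$$
Fix $r>0$ such that $D$ contains the ball $\|x\|\le r$. Then (3) gives
$$\|t\|\le 1/r. \tag{4}$$

(b) If every edge of $M$ meets $H$, and $f$ is positive at all the intersection points $p^j=v^j/\langle t,v^j\rangle$, mark $M$.

A marked cone contains no solution. Indeed, in case (a), $f$ is positive on all edges of $M$, hence on $M$. In case (b), $f$ is positive on the simplex $[0,p^1,\dots,p^n]$, which contains $M\cap D$ by (3).

(In [8] marking is written $\mu(M)>0$. One may also, as permitted there, mark $M$ whenever $f$ has a positive infimum on $\{x\in M:\langle t,x\rangle\le1\}$. Marking additional cones that contain no solution affects none of our arguments.)

PROPOSITION 3. *Suppose that the algorithm does not stop and that $\rho(M_k)\le\theta<\infty$ for all $k$. Then the points $z^k=z(M_k)$ form a bounded sequence, $f(z^k)\to0$, and $f(x^k)\searrow0$.*

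*Proof.* Write $z^k=\lambda_ku^k$ with $\lambda_k>0$ and $u^k\in S_k$. By (1), $S_k$ has a vertex $v^k$ with $f(\theta v^k)\le0$. The point $\theta v^k$ is the midpoint of $2\theta u^k$ and $2\theta(v^k-u^k)$, so
$$f(2\theta u^k)+f\big(2\theta(v^k-u^k)\big)\le 2f(\theta v^k)\le 0. \tag{5}$$
Since $\|v^k-u^k\|\le\delta_k\to0$, the second term tends to $f(0)>0$. For large $k$ the first term is therefore negative, and $2\theta u^k\notin D$. As $[0,z^k]\subset D$, this forces $\lambda_k<2\theta$. Thus $\{z^k\}$ is bounded.

Let $y^{k,1},\dots,y^{k,n}$ be the vertices of $\lambda_kS_k$, and let $t^k$ be the vector $t$ chosen for $M_k$. We have $\|y^{k,j}-z^k\|\le\lambda_k\delta_k\to0$, so $\langle t^k,y^{k,j}\rangle\to1$ by (3) and (4). Hence for large $k$ every edge of $M_k$ meets the hyperplane, at the point
$$p^{k,j}=y^{k,j}/\langle t^k,y^{k,j}\rangle,$$
and $p^{k,j}-z^k\to0$. Since $M_k$ was not marked by (b), $f(p^{k,j})\le0$ for some $j$. As $f$ is uniformly continuous on bounded sets,
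$$0\le f(z^k)\le\max_j\big(f(z^k)-f(p^{k,j})\big)\to0 .$$

Finally, $f(x^k)$ is nonincreasing. Unless $M_k$ is one of the finitely many initial cones, $z^k$ was produced at an earlier step, so $0\le f(x^k)\le f(z^k)$. □

## 6. THE CONVERGENCE THEOREMS

THEOREM 1 (Tuy). *Let $0\in\operatorname{int}D$ and let (P) have a solution. If the algorithm stops, it does so at a solution. If it does not, then the points $x^k\in D$ satisfy $f(x^k)\searrow0$, the sequence $z(M_k)$ has a cluster point, and all its cluster points solve (P).*

*Proof.* Choose $\theta>0$ so that $\theta T$ contains a solution. By Proposition 1 the algorithm can stop only with $f(x^k)=0$, and if it never stops then $\rho(M_k)\le\theta$ for all $k$. In that case Proposition 3 shows that $f(x^k)\searrow0$ and that $z(M_k)$ is a bounded sequence in the closed set $D$ with $f(z(M_k))\to0$. So cluster points exist, and each is a zero of $f$ in $D$. □

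THEOREM 2 (Tuy). *Let $0\in\operatorname{int}D$ and $\varepsilon,N>0$. Within finitely many steps the algorithm either produces $x^k\in D$ with $f(x^k)<\varepsilon$, or certifies that no solution satisfies $\|x\|\le N$.*

*Proof.* Choose $\theta>0$ so that $\theta T$ contains all $x\in D$ with $\|x\|\le N$. By Proposition 1, a step with $\mathcal R_k=\emptyset$ or $\rho(M_k)>\theta$ is the required certificate. If no such step occurs, then either the algorithm stops at a solution, or $f(x^k)\searrow0$ by Proposition 3. □

## 7. LINEAR CONSTRAINTS

The proof of the main theorems is complete. We add two extensions from [8] in which $0\in D$ need not be an interior point. Let $D$ be defined by finitely many inequalities $\langle a^i,x\rangle+\beta_i\ge0$, where $\beta_i\ge0$. When $\langle a^i,v\rangle<0$, put
$$\pi_i(v)=-\beta_i v/\langle a^i,v\rangle .$$
If the halfline through $v$ leaves $D$, its last point in $D$ is one of the $\pi_i(v)$.

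I. Let $0$ be a nondegenerate vertex of $D$, and let $s^1,\dots,s^n$ be nonzero points on its $n$ edges. Following [8, section 8], start with the single cone over $[s^1,\dots,s^n]$. This cone contains $D$ and coincides with $D$ near $0$. Take for $z(M)$ a point $\pi_i(v)$ at which a halfline of $M$ leaves $D$. Then $z(M)\ne0$, so $\beta_i>0$, and we take $t=-a^i/\beta_i$, which satisfies (3).

There are only finitely many such vectors $t$, and this bound replaces (4). With $T=[0,s^1,\dots,s^n]$, the proofs of Theorems 1 and 2 apply unchanged.

II. Let $0$ be any point of $D$, and initialize as in section 2. Following [8, section 9], keep test (a), dispense with $z(M)$ and $H$, and replace (b) by:

(b′) Mark $M$ if there is an $i$ such that $\langle a^i,v^j\rangle<0$ and $f(\pi_i(v^j))>0$ for all $j$.

In this case $M\cap D$ lies in the convex hull of $0$ and the points $\pi_i(v^j)$, so it contains no solution. Hence Propositions 1 and 2 still hold.

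THEOREM 3 (Tuy). *Let $D$ be polyhedral, let $0\in D$, and let (P) have a solution. With tests* (a) *and* (b′), *the algorithm either stops at a solution, or selects an infinite nested sequence of cones whose intersection meets $D$ in a segment $[0,z^*]$, where $z^*$ solves (P).*

*Proof.* By Proposition 1 we need only consider an infinite run with $\rho(M_k)\le\theta<\infty$ for all $k$. The selected cones form finitely many binary trees, so there is an infinite branch. By Proposition 2 its bases shrink to a point $v$, and its cones intersect in the halfline through $v$.

By (1) and continuity, $f(\theta v)\le0<f(0)$, whence $f(2\theta v)<0$. So the halfline leaves $D$ at some $z^*=\pi_i(v)$ with $\langle a^i,v\rangle<0$. Far along the branch all the points $\pi_i(v^j)$ are defined, and they tend to $z^*$. Since (b′) fails for each cone of the branch, $f(z^*)\le0$. As $z^*\in D$, it is a solution. □

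## 8. CONCLUDING REMARKS

1) Bisection enters the proof of Theorems 1 and 2 only through $\delta_k\to0$. They hold for any rule for subdividing the bases into simplices that has this property.

2) The proof also gives a rate. Under the hypotheses of Theorem 1, since $f$ is Lipschitz on bounded sets, the estimates in Proposition 3 give $f(z^k)\le C\delta_k$ whenever $\delta_k$ is below a fixed threshold. Both $C$ and the threshold depend only on $f$, $D$ and $T$. Fewer than $(n+1)2^g$ cones have generation less than $g$. By (2), the algorithm therefore reaches $f(x^k)<\varepsilon$ within $O(\varepsilon^{-c})$ steps, where $c=\binom n2\log2/\log(2/\sqrt3)$ and the implied constant depends on $f$, $D$ and $T$. We do not claim that this exponent is sharp.
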